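\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fac}[theorem]{Fact}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{claim*}{Claim}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\RD}{RD}
\DeclareMathOperator{\PAC}{PAC}
\DeclareMathOperator{\bx}{box}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ttimes}{\times\ldots\times}

\begin{document}

\title{Higher-arity PAC learning is inherently improper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
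For every $k\geq 2$ we construct a class of VC$_k$ dimension $1$ on which no PAC$_k$ learner with hypotheses from a class of finite VC$_k$ dimension does better than random guessing, even if it knows all but one of the marginals. In particular, finite VC$_k$ dimension does not imply proper PAC$_k$ learnability. We then identify the dimension which characterizes proper learnability of a class together with its subclasses, and prove the corresponding higher arity $\varepsilon$-net theorem. We also show that one known marginal suffices for binary classes built from NIP structures, and that proper PAC$_k$ learnability of an explicit class is independent of ZFC.
\end{abstract}

\maketitle

\section{Introduction}

In $\PAC_k$ learning, introduced by Kobayashi, Kuriyama and Takeuchi \cite{Kob,KT}, an unknown set $f\subseteq V_1\ttimes V_k$ from a known class $\F$ has to be approximated with respect to an unknown product measure, given the slices of $f$ through boundedly many random points. The associated combinatorial parameter is the $\VC_k$ dimension \cite{CPT}. For $k=1$, a class of finite VC dimension is learned by returning any member of $\F$ consistent with the data \cite{BEHW}. In particular it is learned \emph{properly}, that is, by hypotheses from $\F$.

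Chernikov and Towsner proved a packing lemma for $\VC_k$ dimension \cite{CT20}, and state as a consequence that every class of finite $\VC_k$ dimension is properly $\PAC_k$-learnable \cite[Theorem 6.5]{CT25}. Their learner, however, is defined in terms of the measure (Remark \ref{rem: gap}). Our main result shows that for an unknown measure the statement is false, and that it cannot be repaired by enlarging the class of hypotheses within $\VC_k$ theory, or by revealing all but one of the marginals. The packing lemma itself is not affected.

\begin{theorem}[Theorem \ref{thm: main}]
For every $k\geq 2$ there is a class $\F$ of finite subsets of $\N^k$ with $\VC_k(\F)=1$ such that, at every sample size, every learner whose hypotheses lie in a class of finite $\VC_k$ dimension has worst-case expected error at least $1/2$. This holds even if the learner is given the marginals $\mu_2,\ldots,\mu_k$.
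\end{theorem}

The class $\F$ is learnable if arbitrary hypotheses are allowed, and properly learnable if all $k$ marginals are known (Section \ref{sec: prelim}). So neither restriction can be dropped. It follows that the approximations provided by the packing lemma, which exist for each measure, cannot be found from a sample (Corollary \ref{cor: packing}).

This leaves the question of what replaces $\VC_k$ dimension in proper learning. We introduce the \emph{rectangle dimension} $\RD_k$ (Definition \ref{def: RD}), which for $k=1$ is again the VC dimension, and prove:

\begin{theorem}[Theorem \ref{thm: equiv}]
The following are equivalent for a class $\F$ of subsets of $V_1\ttimes V_k$:
\begin{enumerate}
\item $\RD_k(\F)<\infty$;
\item $\F$ satisfies a packing lemma relative to finitely many random slices;
\item every consistent learner is a $\PAC_k$ learner for $\F$;
\item all subclasses of $\F$ are properly $\PAC_k$-learnable, with a common bound on the sample size.
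\end{enumerate}
\end{theorem}

If $\RD_k(\F)\leq d$, then $O_{k,d}\big(\varepsilon^{-(d+1)^{k-1}}\log\frac{2}{\varepsilon\delta}\big)$ sample points suffice (Theorem \ref{thm: net}). For $k=2$ and $d=1,2$ this is optimal in $\varepsilon$ up to the logarithm. In Section \ref{sec: NIP} we show that for $k=2$ and classes built from NIP structures, for example semialgebraic ones, proper learning is possible once one marginal is known. Finally, condition (4) refers to all subclasses for a reason: for a single class the question may have no answer in ZFC.

\begin{theorem}[Theorem \ref{thm: ZFC}]
For $k\geq 2$, the class $\{A^k: A\subseteq\R \text{ cofinite}\}$ is properly $\PAC_k$-learnable if and only if $2^{\aleph_0}<\aleph_\omega$.
\end{theorem}

The closest precedents are in multiclass learning with infinitely many labels. There, proper learning can fail \cite{DS}, consistent learners are governed by the graph dimension \cite{DSBS}, and proper learnability can be undecidable but is restored by knowledge of the marginal \cite{ADDST}. For partial concept classes, learning by a class of finite VC dimension can be impossible \cite{AHHM}. Our classes are total and have two labels. Our main construction uses Otto's highly acyclic groups \cite{Ott12}. The idea of using coset complexes without short holes for a lower bound in learning is due to Brukhim, Carmon, Dinur, Moran and Yehudayoff \cite{BCDMY}, who separated the Natarajan and DS dimensions using the complexes of \cite{JS}. The proof of Theorem \ref{thm: ZFC} adapts the method of \cite{BHMSY}; see \cite{BMM} for a related result on positive-only learning. The models of Coregliano and Malliaris \cite{CM24,CM25} are different, and our results do not conflict with theirs: the first is governed by slice-wise VC dimension, and in the second the learner is evaluated only on the sampled grid.

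\section{VC$_k$ dimension and PAC$_k$ learning}\label{sec: prelim}

We write $[n]=\{1,\ldots,n\}$ and $V=V_1\ttimes V_k$, and identify sets with their indicator functions. Until Section \ref{sec: ZFC} the $V_i$ are countable, so that no measurability issues arise. The letter $\mu$ denotes a product $\mu_1\otimes\ldots\otimes\mu_k$ of probability measures. A \emph{box} is a set $A_1\ttimes A_k\subseteq V$, and it is a \emph{$d$-box} if $|A_i|=d$ for all $i$.

\begin{definition}
For a class $\F$ of subsets of $V$, $\VC_k(\F)$ is the supremum of all $d$ for which there is a $d$-box $A$ with $\{f\cap A: f\in\F\}=\mathcal{P}(A)$.
\end{definition}

\begin{fac}\cite[Proposition 3.9]{CPT}\label{fac: SS}
For all $k,d$ there are $\kappa>0$ and $r_0$ such that, for $r\geq r_0$, a class of $\VC_k$ dimension at most $d$ has at most $2^{r^{k-\kappa}}$ traces on any box with sides of size at most $r$.
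\end{fac}

For a subset $T$ of the disjoint union of the $V_i$, let $D(T)$ be the set of points of $V$ with at least one coordinate in $T$. For $\vec a\in V^m$, let $D(\vec a):=D(T)$, where $T$ consists of all coordinates of the points of $\vec a$. We use the formulation of \cite[Definition 4.3]{CT25}.

\begin{definition}\label{def: PAC}
\begin{enumerate}
\item A \emph{learner} for $\F$ is a function $H$ assigning a subset of $V$ to each pair $(\vec a,f\restriction_{D(\vec a)})$ with $\vec a\in V^m$, $m\in\N$ and $f\in\F$. We denote this subset by $H(\vec a,f)$.
\item It is a \emph{$\PAC_k$ learner} if for all $\varepsilon,\delta>0$ there is $N$ such that, for all $m\geq N$, all $\mu$ and all $f\in\F$,
$$\Pr_{\vec a\sim\mu^{\otimes m}}\big(\mu(H(\vec a,f)\triangle f)>\varepsilon\big)\leq\delta.$$
\item It is \emph{proper} if its values lie in $\F$, and \emph{consistent} if in addition $H(\vec a,f)$ always agrees with $f$ on $D(\vec a)$.
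\end{enumerate}
\end{definition}

By Markov's inequality, (2) says that the expected error $\E\,\mu(H(\vec a,f)\triangle f)$ tends to $0$ as $m\to\infty$, uniformly in $\mu$ and $f$.

If the hypotheses are unrestricted, the one-inclusion strategy of Haussler, Littlestone and Warmuth applies directly. We record this as background.

\begin{fac}\cite{HLW}\label{fac: HLW}
Let $\mathcal{C}$ be a class of VC dimension $e$ on a finite set $A$. There is a rule for guessing whether $x\in S$, given $x\in A$ and $S\setminus\{x\}$, which for each $S\in\mathcal{C}$ errs on at most $e$ points $x$.
\end{fac}

\begin{lemma}\label{lem: improper}
Every class of finite $\VC_k$ dimension has a $\PAC_k$ learner, with sample size bounded in terms of $k,\varepsilon,\delta$ and the dimension.
\end{lemma}
\begin{proof}
On $D(\vec a)$ the target is known. For $x\notin D(\vec a)$, let $A$ be the smallest box containing $x$ and the points of $\vec a$. Then $A\setminus\{x\}\subseteq D(\vec a)$, and we predict $f(x)$ by a rule fixed in advance for the traces of $\F$ on $A$. By Fact \ref{fac: SS}, $e\leq(m+1)^{k-\kappa}$ for large $m$. We may generate $(\vec a,x)$ by drawing $m+1$ values in each coordinate, which determines $A$, and then choosing uniformly which of them belong to $x$. At most $e$ of these $(m+1)^k$ choices lead to an error, so the expected error is at most $(m+1)^{-\kappa}$.
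\end{proof}

\begin{remark}\label{rem: gap}
The function $H$ in the proof of \cite[Theorem 6.5]{CT25} depends on $\mu$ in two places: through the sets $S_1,\ldots,S_{N_1}$ given by the packing lemma, and through the final choice of a member of $\F$ that is $\mu$-close to a given set. So that argument concerns a learner who knows $\mu$, and for such a learner the conclusion is correct: one can also replace the hypothesis of Lemma \ref{lem: improper} by a nearly closest member of $\F$. In Definition \ref{def: PAC}, as in \cite{CT25}, $H$ is chosen before $\mu$.
\end{remark}

\section{Coset graphs without short holes}

For a group $G$ generated by a set $E$ and for $\alpha\subseteq E$, let $G[\alpha]$ be the subgroup generated by $\alpha$. A \emph{coset cycle} of length $\ell\geq2$ is a sequence $(g_j,\alpha_j)_{j\in\mathbb{Z}/\ell}$ with $g_j\in G$ and $\alpha_j\subseteq E$ such that, for all $j$,
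$$g_{j+1}\in g_jG[\alpha_j]\quad\text{and}\quad g_jG[\alpha_{j-1}\cap\alpha_j]\cap g_{j+1}G[\alpha_j\cap\alpha_{j+1}]=\emptyset.$$

\begin{fac}[\cite{Ott12}; see also {\cite[Sections 3 and 5]{Ott18}}]\label{fac: Otto}
For every finite set $E$ and every $N\geq 2$ there is a finite group which has $E$ as a generating set of distinct non-trivial involutions, and which has no coset cycle of length at most $N$.
\end{fac}

Fix $k,n\geq 2$. Let $J:=[n]^{k-1}$, and let $I$ be a set of size $n$ disjoint from $J$. The elements of $I\cup J$ are called \emph{colors}. Let $E$ be a disjoint union of $n$-element sets $E_c$, one for each color $c$, and let $G$ be given by Fact \ref{fac: Otto} with $N=6$. Put
$$K_c:=G[E_c],\qquad G_c:=G[E\setminus E_c],\qquad v_c(g):=(c,gG_c).$$
Let $\Gamma$ be the graph on the vertices $v_c(g)$ in which two distinct vertices are adjacent, written $\sim$, if their cosets intersect. Vertices of the same color are never adjacent, and $v_c(g)\sim v_{c'}(g)$ for $c\neq c'$.

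\begin{lemma}\label{lem: graph}
\begin{enumerate}
\item We have $|K_c|\geq n$. On each coset $gK_c$, the map $v_c$ is injective and the maps $v_{c'}$ with $c'\neq c$ are constant.
\item $\Gamma$ has no induced cycle of length $4$, $5$ or $6$.
\item Two distinct vertices of the same color have at most one common neighbor of any given color.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Clearly $E_c\subseteq K_c\subseteq G_{c'}$ for $c'\neq c$. Also $K_c\cap G_c=\{1\}$, since any other element $h$ would give a coset cycle $(1,E_c),(h,E\setminus E_c)$.

(2) Suppose $(c_j,P_j)_{j\in\mathbb{Z}/\ell}$ is such a cycle. Choose $g_j\in P_{j-1}\cap P_j$ and let $\alpha_j:=E\setminus E_{c_j}$. Then $g_{j+1}\in P_j=g_jG[\alpha_j]$. The sets $g_jG[\alpha_{j-1}\cap\alpha_j]\subseteq P_{j-1}$ and $g_{j+1}G[\alpha_j\cap\alpha_{j+1}]\subseteq P_{j+1}$ are disjoint because the cycle is induced. So we have a coset cycle of length $\ell$.

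(3) Two such neighbors would give an induced $4$-cycle.
\end{proof}

Let $U$ be the set of vertices with color in $I$, and for $g\in G$ let
$$M_g:=\{(u,y)\in U\times J: u\sim v_y(g)\}.$$
The rows of $M_g$ indexed by the $v_i(g)$, $i\in I$, are full, and the column indexed by $y$ depends only on $v_y(g)$. This will keep $g$ hidden from the learner. The next lemma will bound the dimension.

\begin{lemma}\label{lem: diagonals}
There are no $u\neq u'$ in $U$, $y\neq y'$ in $J$ and $g,g'\in G$ such that the traces of $M_g$ and $M_{g'}$ on $\{u,u'\}\times\{y,y'\}$ are $\{(u,y),(u',y')\}$ and $\{(u,y'),(u',y)\}$ respectively.
\end{lemma}
\begin{proof}
Suppose there are, and let $p=v_y(g)$, $p'=v_{y'}(g)$, $q=v_y(g')$, $q'=v_{y'}(g')$. Among these, $u$ is adjacent exactly to $p,q'$, and $u'$ exactly to $p',q$. In particular the four vertices are distinct. If $u\sim u'$, then $u,p,p',u'$ is an induced $4$-cycle. So $u\not\sim u'$, and the only possible chords of the $6$-cycle $u,p,p',u',q,q'$ are $pq'$ and $p'q$. Delete $u$ if the first is present, and delete $u'$ if the second is present. What remains is an induced cycle of length $4$, $5$ or $6$, a contradiction.
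\end{proof}

We say that $u,u'\in U$ are \emph{$y$-linked} if they have a common neighbor of color $y\in J$. Every $u\in U$ is $y$-linked to itself.

\begin{lemma}\label{lem: sparse}
Let $\Theta$ be a set of colors, and let $g$ be uniform in a non-empty set $\Omega\subseteq G$ satisfying $\Omega K_c=\Omega$ for all $c\notin\Theta$. Let $w\in U$ have color outside $\Theta$, and let $i\in I\setminus\Theta$ and $y\in J\setminus\Theta$. Then $w$ and $v_i(g)$ are $y$-linked with probability at most $5/n$.
\end{lemma}
\begin{proof}
Call a vertex \emph{near} if it is equal or adjacent to $w$. We first show that for $c\notin\Theta$, the vertex $v_c(g)$ is near with probability at most $2/n$. Let $i'$ be the color of $w$. Splitting $\Omega$ into cosets of $K_{i'}$ shows that $v_{i'}(g)=w$ with probability at most $1/n$, which settles the case $c=i'$. If $c\neq i'$, split $\Omega$ into cosets of $K_c$, and consider one on which the constant value $w'$ of $v_{i'}$ is not $w$. The values of $v_c$ on it are distinct neighbors of $w'$, so by Lemma \ref{lem: graph}(3) at most one of them is near. This contributes at most another $1/n$.

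Thus, with probability at least $1-4/n$, neither $v_i(g)$ nor $v_y(g)$ is near. Now consider a coset of $K_i$ on which the constant value $p$ of $v_y$ is not near. It suffices to show that at most one value of $v_i$ on this coset is $y$-linked to $w$ without being near. Suppose $u_1\neq u_2$ both are, and let $p_j$ be a common neighbor of $u_j$ and $w$ of color $y$. Then $p_j\neq p$, as $p$ is not near. By Lemma \ref{lem: graph}(3), $p$ is the only common neighbor of $u_1,u_2$ of color $y$. Hence $p_1\not\sim u_2$, $p_2\not\sim u_1$ and $p_1\neq p_2$. But then $w,p_1,u_1,p,u_2,p_2$ is an induced $6$-cycle.
\end{proof}

\section{Failure of learning by classes of finite VC$_k$ dimension}

We now multiply the matrices $M_g$ by a random function. It will be unconstrained on boxes whose rows are not linked, while the names of two linked rows will determine its values in the columns that link them. The second property keeps the dimension equal to $1$. The first forces the hypotheses of a successful learner to shatter large boxes.

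Fix $n,r\geq 2$, with the notation of the previous section. A \emph{cell} is an $r$-element set $C\subseteq U$. Let
$$Y(C):=\{y\in J:\text{no two distinct elements of $C$ are $y$-linked}\}.$$
Let $Z$ be the finite set of all families $z=(z_C)_C$, indexed by the cells, in which $z_C:U\times J\to\mathbb{F}_2$ vanishes outside $C\times Y(C)$. For $z\in Z$ and $u\in U$ put
$$R_z:=\sum_C z_C,\qquad [u]_z:=\big(u,(z_C)_{C\not\ni u}\big).$$
Let $X_{n,r}$ be the set of all $[u]_z$, and for $z\in Z$ and $g\in G$ let
$$f_{z,g}:=\{([u]_z,y):(u,y)\in M_g,\ R_z(u,y)=1\}\subseteq X_{n,r}\times[n]^{k-1}.$$
Finally, let $V_1$ be the disjoint union of all the $X_{n,r}$, which we may identify with $\N$, let $V_2=\ldots=V_k=\N$, and let $\F$ consist of the sets $f_{z,g}$ for all $n,r,z,g$.

\begin{lemma}\label{lem: dim}
$\VC_k(\F)\leq 1$.
\end{lemma}
\begin{proof}
Otherwise $\F$ shatters a set $Q=\{x,x'\}\times\{y,y'\}$ with $x\neq x'$ in $V_1$ and $y\neq y'$ in $\N^{k-1}$. Take $f_{z,g}\supseteq Q$. Then $x=[u]_z$ and $x'=[u']_z$ for distinct $u,u'$ which are both $y$-linked and $y'$-linked, and $R_z=1$ on $Q_0:=\{u,u'\}\times\{y,y'\}$.

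Consider any member of $\F$ meeting both rows of $Q$. It is of the form $f_{z',g'}$ for the same $n,r$, with $[u]_{z'}=[u]_z$ and $[u']_{z'}=[u']_z$. So $z'_C=z_C$ unless $C$ contains both $u$ and $u'$. For such $C$ we have $y,y'\notin Y(C)$, so $z_C$ and $z'_C$ vanish on $Q_0$. Hence $R_{z'}=R_z=1$ on $Q_0$, and the trace of $f_{z',g'}$ on $Q$ is a copy of the trace of $M_{g'}$ on $Q_0$. By Lemma \ref{lem: diagonals}, the two diagonals of $Q$ cannot both be traces of $\F$.
\end{proof}

\begin{theorem}\label{thm: main}
For all $m,d\in\N$ and $\gamma>0$ there is $n$ satisfying the following. Let $\mu_2,\ldots,\mu_k$ be uniform on $[n]$, and let $H$ be any learner for $\F$ whose values on samples of size $m$ lie in a class $\G$ with $\VC_k(\G)\leq d$. Then there are $f\in\F$ and a finitely supported $\mu_1$ with
$$\E_{\vec a\sim\mu^{\otimes m}}\,\mu\big(H(\vec a,f)\triangle f\big)\geq\tfrac12-2\gamma.$$
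\end{theorem}

Here $H$ and $\G$ are chosen after $\mu_2,\ldots,\mu_k$, so they may depend on them. The theorem also shows that $|\F|>1$, so $\VC_k(\F)=1$.

\begin{proof}
Assume $\gamma<1/4$. With $\kappa,r_0$ from Fact \ref{fac: SS}, choose $r\geq\max(r_0,2)$, and then $n$, so that
\begin{equation}\label{eq: choice}
2^{r^{k-\kappa}}e^{-2\gamma^2r^k}\leq\gamma,\qquad
r^{k+1}\,\frac{(k+1)m+5}{n}+\frac{kr^2}{n}\leq\gamma.
\end{equation}
Choose $z\in Z$ and $g\in G$ uniformly and independently. Let $f=f_{z,g}$, and let $\mu_1$ be uniform on $\{[v_i(g)]_z:i\in I\}$. It suffices to prove the bound on average over $z,g$.

\emph{What the learner sees.} The sample consists of the points $([v_{i_s}(g)]_z,y_s)$ for $s\in[m]$, where the $(i_s,y_s)\in I\times J$ are uniform and independent of each other and of $z,g$. Let $\Theta$ consist of $i_1,\ldots,i_m$ and of all $y\in J$ that agree with some $y_s$ in some coordinate. So $\Theta$ contains at most a fraction $m/n$ of $I$ and at most a fraction $(k-1)m/n$ of $J$. Put
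$$W:=\big((i_s,y_s)_{s\in[m]},\ (v_c(g))_{c\in\Theta}\big).$$
The input of $H$ is a function of $(z,W)$. Indeed, the sample is. The slice of $f$ at $[v_{i_s}(g)]_z$ is $R_z(v_{i_s}(g),\cdot)$, because that row of $M_g$ is full. Each of the remaining slices is a union of sets $V_1\times\{y\}$ with $y\in\Theta$ or $y\notin J$. On the former $f$ is determined by $z$ and $v_y(g)$, and on the latter it vanishes. We write $h_{z,W}\in\G$ for the output.

Conditionally on $W$, the variables $z$ and $g$ are independent, $z$ is uniform, and $g$ is uniform on a set $\Omega$ with $\Omega K_c=\Omega$ for all $c\notin\Theta$. Let $\nu_W$ be the conditional law of $v_i(g)$ for a fresh uniform $i\in I$. On the support of $\mu$ the target is given by $R_z$. So the average error equals
\begin{equation}\label{eq: error}
\Pr\big(h_{z,W}([u]_z,y)\neq R_z(u,y)\big),
\end{equation}
where, given $W$, the variables $z$, $u\sim\nu_W$ and the uniform $y\in J$ are independent.

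\emph{A random box.} Given $W$, and independently of $z$, draw $u_1,\ldots,u_r$ independently from $\nu_W$, and draw $r$ independent uniform elements of $[n]$ in each of the coordinates $2,\ldots,k$. Let $Y\subseteq J$ be the box spanned by the latter. Each of the $r^k$ ways of choosing one draw in each coordinate gives a pair distributed as $(u,y)$. So \eqref{eq: error} is the expected fraction of these $r^k$ pairs on which $h_{z,W}$ errs.

Call the draw \emph{good} if $|Y|=r^{k-1}$ and no $u_a,u_b$ with $a\neq b$ are $y$-linked for any $y\in Y$. Fix $a\neq b$ and one of the $r^{k-1}$ ways of forming $y$. With probability at least $1-(k+1)m/n$, the color $y$ and the colors of $u_a,u_b$ lie outside $\Theta$. Conditioning on $u_a$, $y$ and the color of $u_b$, Lemma \ref{lem: sparse} then shows that $u_a,u_b$ are $y$-linked with probability at most $5/n$. By the union bound and \eqref{eq: choice}, the draw is good with probability at least $1-\gamma$.

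\emph{Counting traces.} Fix $W$ and a good draw. Then $C:=\{u_1,\ldots,u_r\}$ is a cell and $Y\subseteq Y(C)$. Fix also $z_{C'}$ for all cells $C'\neq C$. The names $[u_a]_z$ do not involve $z_C$, so the $r$-box
$$A:=\{[u_1]_z,\ldots,[u_r]_z\}\times Y\subseteq V$$
is now fixed, while $R_z$ is still uniformly random on $C\times Y$. Although $h_{z,W}$ may depend on $z_C$, its trace on $A$ is one of the at most $2^{r^{k-\kappa}}$ traces of $\G$. By Hoeffding's inequality and \eqref{eq: choice}, with probability at least $1-\gamma$ all of these traces differ from $R_z$ in at least $(\frac12-\gamma)r^k$ places. Hence \eqref{eq: error} is at least $(1-2\gamma)(\frac12-\gamma)\geq\frac12-2\gamma$.
\end{proof}

\begin{cor}\label{cor: packing}
\begin{enumerate}
\item No class of finite $\VC_k$ dimension containing $\F$ is properly $\PAC_k$-learnable.
\item Fix $m,N$ and $\gamma>0$. No learner achieves expected error at most $\frac12-\gamma$ for all $f\in\F$ and all $\mu$ from $m$ sample points, if its hypotheses are Boolean combinations of $N$ members of $\F$ and $N$ arbitrary sets each depending on at most $k-1$ coordinates.
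\end{enumerate}
\end{cor}
\begin{proof}
Part (1) is immediate. The combinations in (2) have at most $2^{2^{2N}}\big(2^{r^{k-\kappa}}\big)^N\big(k2^{r^{k-1}}\big)^N<2^{r^k}$ traces on an $r$-box for large $r$, so they form a class of finite $\VC_k$ dimension.
\end{proof}

\begin{remark}
The distribution of $(f,\mu)$ in the proof does not depend on $H$, so the bound also holds for randomized learners. Moreover, mixing a small multiple of a fully supported measure into each $\mu_i$ changes the expected error arbitrarily little. So it would not help the learner to know the support of $\mu$.
\end{remark}

\section{Rectangle dimension and an $\varepsilon$-net theorem for slices}

\begin{definition}\label{def: RD}
A class $\F$ \emph{splits} a box $A=A_1\ttimes A_k$ \emph{at} $f\in\F$ if for every non-empty box $B=B_1\ttimes B_k\subseteq A$ there is $f_B\in\F$ which differs from $f$ at every point of $B$ and agrees with $f$ on $D\big(\bigsqcup_i(A_i\setminus B_i)\big)$. The \emph{rectangle dimension} $\RD_k(\F)$ is the supremum of all $d$ such that $\F$ splits some $d$-box at some $f\in\F$.
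\end{definition}

Note that $(f_B\triangle f)\cap A=B$, and that $\RD_1=\VC$.

\begin{remark}\label{rem: examples}
\begin{enumerate}
\item If the restriction of $\F$ to every line in one fixed coordinate direction has VC dimension at most $d$, then $\RD_k(\F)\leq d$.
\item If $\F$ is closed under symmetric difference, then $\RD_k(\F)\leq\VC_k(\F)$, since the one-point boxes generate all subsets of $A$.
\item For $k\geq2$ and infinite $V_i$, the class of all boxes has $\VC_k=1$ and $\RD_k=\infty$.
\item Let $(S_j)_{j\in\N}$ list the finite subsets of $\N\times\{\text{odd numbers}\}$. The sets $S_j\cup(\N\times\{2j\})$ form a class with $\VC_2=\infty$ and $\RD_2=1$, as every row determines $j$. So the converse implication quoted in \cite[Fact 4.5]{CT25} requires some restriction on what a slice shows outside the support of $\mu$. We do not use it.
\end{enumerate}
\end{remark}

For $k=1$ the following is the $\varepsilon$-net theorem \cite{HW,BEHW}, apart from the dependence on $d$. The proof begins with the usual ghost sample. The Sauer--Shelah lemma is then replaced by a set-mapping variant of Erd\H{o}s's box theorem \cite{Erd}.

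\begin{theorem}\label{thm: net}
For all $k,d\geq1$ there is $C=C(k,d)$ satisfying the following. Let $\RD_k(\F)\leq d$, $f\in\F$, $0<\varepsilon,\delta<1$ and
$$m\geq C\,\varepsilon^{-(d+1)^{k-1}}\log\frac{2}{\varepsilon\delta}.$$
Then for every $\mu$, with probability at least $1-\delta$ over $\vec a\sim\mu^{\otimes m}$, every $f'\in\F$ agreeing with $f$ on $D(\vec a)$ satisfies $\mu(f'\triangle f)\leq\varepsilon$.
\end{theorem}
\begin{proof}
Put $t:=d+1$, $s:=kt$ and $\mathcal{S}:=\{f'\triangle f:f'\in\F\}$. A \emph{position} is a pair $(i,j)\in[k]\times[m]$, and each position has two \emph{slots} $(i,j,0)$ and $(i,j,1)$. Give every slot $q=(i,j,b)$ an independent value $w(q)\sim\mu_i$. Independently at each position, toss a fair coin to declare one slot \emph{real} and the other a \emph{ghost}. As $\mu$ is a product measure, the real values and the ghost values form two independent samples $\vec a,\vec a'\sim\mu^{\otimes m}$. For $S\subseteq V$, let $\Lambda_S$ be the set of $(j_1,\ldots,j_k)\in[m]^k$ such that the ghost values at $(1,j_1),\ldots,(k,j_k)$ form a point of $S$, and let $\alpha_S:=|\Lambda_S|/m^k$.

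For fixed $S$, the variable $\alpha_S$ has mean $\mu(S)$ and variance at most $k\mu(S)/m$, since index tuples differing in every coordinate give independent points. If $\mu(S)>\varepsilon$ and $m\geq8k/\varepsilon$, then $\alpha_S\geq\varepsilon/2$ with probability at least $1/2$ by Chebyshev's inequality. It therefore suffices to show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq: ghost}
\alpha_S<\varepsilon/2\quad\text{for every $S\in\mathcal{S}$ disjoint from $D(\vec a)$.}
\end{equation}
We fix all the values $w(q)$ and use only the coins.

For a set $B$ of slots, let $\bx(B)$ be the box whose $i$th side consists of the values of the slots of $B$ in coordinate $i$. A \emph{blocker} for $B$ is a set $T$ of between $1$ and $s$ slots, in distinct positions, such that no member of $\mathcal{S}$ contains $\bx(B)$ and is disjoint from $D(w(T))$. Let
$$L:=\big\lceil 2^s\ln\big(2(2km)^s/\delta\big)\big\rceil.$$
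There are at most $(2km)^s$ sets $B$ with $1\leq|B|\leq s$. Call such a set \emph{rich} if it has $L$ blockers occupying pairwise disjoint sets of positions. If $B$ is not rich, a maximal family of such blockers occupies a set $P(B)$ of at most $sL$ positions, and every blocker for $B$ occupies a position in $P(B)$. If $B$ is rich, the probability that none of its blockers consists of real slots is at most $(1-2^{-s})^L$. So with probability at least $1-\delta/2$ every rich set has a blocker consisting of real slots. We fix such an outcome and prove \eqref{eq: ghost}.

Let $S\in\mathcal{S}$ be disjoint from $D(\vec a)$. Then $S$ does not contain $\bx(B)$ for any rich $B$. Call an array $(j_{i,l})_{i\in[k],l\in[t]}\in[m]^s$ \emph{full} if $(j_{1,l_1},\ldots,j_{k,l_k})\in\Lambda_S$ for all $l_1,\ldots,l_k\in[t]$. We associate to the entry $j_{i,l}$ the position $(i,j_{i,l})$ and its ghost slot.

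\begin{claim*}
Every full array has an entry whose position either equals that of another entry, or lies in $P(B)$ for a non-rich set $B$ of slots of other entries.
\end{claim*}

Assume that the $s$ positions are distinct, and let $A$ be the set of their ghost slots, so that $\bx(A)\subseteq S$. If two slots of $A$ in the same coordinate have the same value, obtain $B$ from $A$ by deleting one of them. Then $A\setminus B$ is a blocker for $B$. Otherwise $\bx(A)$ is a $t$-box, which $\F$ does not split at $f$. So there is $B\subseteq A$, meeting every coordinate, such that no member of $\mathcal{S}$ contains $\bx(B)$ and is disjoint from $D(w(A\setminus B))$. As $\bx(A)\subseteq S$, we have $B\neq A$, and again $A\setminus B$ is a blocker for $B$. In both cases $\bx(B)\subseteq S$, so $B$ is not rich and $A\setminus B$ occupies a position in $P(B)$. This proves the claim.

Thus some entry of each full array lies in a set of size at most $h:=2^ssL+t$ determined by the other entries. Let $p$ be the probability that a uniformly random array is full, and let $p_i$ be the corresponding probability with only $t-1$ entries in coordinate $i$. Then $p\leq\frac{th}{m}\sum_{i=1}^k p_i$.

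Given the entries outside coordinate $i$, let $\xi$ be the fraction of $j\in[m]$ which complete every transversal of these entries to an element of $\Lambda_S$. Then $p=\E\,\xi^t$ and $p_i=\E\,\xi^{t-1}\leq p^{(t-1)/t}$. Applying Jensen's inequality in each coordinate in turn also gives $p\geq\alpha_S^{t^k}$. Therefore
$$\alpha_S^{t^{k-1}}\leq p^{1/t}\leq\frac{sh}{m}=O_{k,d}\Big(\frac{\log(2m/\delta)}{m}\Big).$$
For $C$ large enough this is less than $(\varepsilon/2)^{t^{k-1}}$, which proves \eqref{eq: ghost}.
\end{proof}

\begin{remark}
A better exponent would improve Erd\H{o}s's bound in the Zarankiewicz problem. Indeed, let $S\subseteq[n]^k$ have density $\beta$ and contain no $(d+1)$-box. Then $\RD_k(\mathcal{P}(S))\leq d$. Take $f=\emptyset$, $\mu$ uniform and $m\leq n/(2k)$. The set $S\setminus D(\vec a)$ agrees with $f$ on $D(\vec a)$ and has expected measure at least $\beta/2$, so its measure exceeds $\beta/4$ with probability at least $1/3$. For $k=2$ and $d=1,2$ one can take $\beta=\Omega(n^{-1/(d+1)})$ \cite{KST,Bro}, so in these cases the exponent is optimal.
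\end{remark}

\section{Equivalence of finite rectangle dimension to proper learnability of all subclasses}

\begin{theorem}\label{thm: equiv}
The following are equivalent for a non-empty class $\F$ of subsets of $V$:
\begin{enumerate}
\item $\RD_k(\F)<\infty$;
\item for every $\varepsilon>0$ there are $N$ and $\rho>0$ such that for all $\mu$ and $f\in\F$, with probability at least $\rho$ over $\vec a\sim\mu^{\otimes N}$, there are $S_1,\ldots,S_N\in\F$ such that every $f'\in\F$ agreeing with $f$ on $D(\vec a)$ satisfies $\mu(f'\triangle S_j)\leq\varepsilon$ for some $j$;
\item every consistent learner is a $\PAC_k$ learner for $\F$;
\item all subclasses of $\F$ (equivalently, all finite ones) are properly $\PAC_k$-learnable, with a common bound $N(\varepsilon,\delta)$ on the sample size.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{thm: net}, (1) implies the other conditions. Assume that $\RD_k(\F)=\infty$. Below, $A$ is a box split at $f$, with witnesses $f_B$. For a sample $\vec a$ from $A$, let $A'_i$ be the set of elements of $A_i$ that are not $i$th coordinates of sample points.

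\emph{(2) fails.} Let $\varepsilon:=2^{-k}/7$. Given $N$, take $A$ with sides of a large size $n\geq2N$, and $\mu$ uniform on $A$. For any $\vec a\in A^N$, a random choice gives $N+1$ non-empty sets $B_1\subseteq A'_1$, any two of which differ in at least $|A'_1|/3$ elements. The corresponding sets $f_{B_1\times A'_2\ttimes A'_k}$ agree with $f$ on $D(\vec a)$ and are at pairwise distance at least $2^{-k}/3>2\varepsilon$.

\emph{(3) fails.} For each $m$ choose $f$ and a split $2m$-box $A$. On the input $(\vec a,f\restriction_{D(\vec a)})$ with $\vec a\in A^m$, return $f_{A'_1\ttimes A'_k}$. On all other inputs, return any member of $\F$ agreeing with the data. This learner is consistent. For the target $f$ and $\mu$ uniform on $A$, its error on samples of size $m$ is always at least $2^{-k}$.

\emph{(4) fails.} Given $m$, take a split $4m$-box $A$, and let $\F'$ be the finite class of all $f_B$ with $B$ a $2m$-box. Choose such a $B$ uniformly, let $f_B$ be the target, and let $\mu_i$ be uniform on $A_i\setminus B_i$. The target agrees with $f$ on $D(\vec a)$, so the output $f_{B'}$ of a proper learner for $\F'$ depends only on $\vec a$. It differs from the target on all of $\prod_i(B'_i\setminus B_i)$. Given $\vec a$, the $B_i$ are independent uniform $2m$-subsets of the $A'_i$, and $|A'_i|\geq3m$. So each element of $B'_i$ lies outside $B_i$ with probability at least $1/3$, and the expected error is at least $3^{-k}$.
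\end{proof}

\begin{remark}
At the level of theories, the equivalent conditions collapse to NIP. If $\varphi(x;z)$ has the independence property and $k\geq2$, then the instances of $\varphi(x_1;z)\wedge\ldots\wedge\varphi(x_k;z)$ have $\VC_k$ dimension $1$, but they split every box whose sides are disjoint parts of a set shattered by $\varphi$. With Remark \ref{rem: examples}(1), this shows that a theory is NIP if and only if all of its formulas of finite $\VC_k$ dimension have finite rectangle dimension.
\end{remark}

\section{Proper learning with one known marginal in NIP structures}\label{sec: NIP}

Recall that a structure $\mathcal{M}$ is \emph{NIP} if every definable family in it has finite VC dimension; the real field is an example. Fix a formula $\theta$ with three tuples of variables, and an arbitrary function $\pi$ from $V_1\times V_2$ to tuples in $\mathcal{M}$. By a \emph{$\theta$-class} we mean any class of sets of the form
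$$f=\{(x,y):\mathcal{M}\models\theta(\pi(x,y),u_f(x),v_f(y))\},$$
where $u_f,v_f$ are arbitrary functions from $V_1,V_2$ to tuples in $\mathcal{M}$. Examples are classes of rectangles and classes of matrices of bounded sign rank.

\begin{fac}[Composition Lemma \cite{CH}]\label{fac: comp}
If $\mathcal{M}$ is NIP, then the $\VC_2$ dimension of a $\theta$-class is bounded in terms of $\mathcal{M}$ and $\theta$.
\end{fac}

\begin{theorem}\label{thm: NIP}
Let $\mathcal{M}$ be NIP. For all $\theta$ and $\varepsilon>0$ there is $m$ such that, for every $\theta$-class $\F$ and every $\mu_2$, some proper learner has expected error at most $6\varepsilon$ on samples of size $m$, for all $f\in\F$ and all $\mu_1$.
\end{theorem}

The learner has to depend on $\mu_2$, by Theorem \ref{thm: equiv} and Remark \ref{rem: examples}(3). By Theorem \ref{thm: main}, the assumption cannot be weakened to finite $\VC_2$ dimension.

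\begin{proof}
We use the Vapnik--Chervonenkis theorem \cite{VC}: over a class of bounded VC dimension, the expected uniform deviation of the empirical measure from the true one tends to $0$ at a rate depending only on the dimension. We write $\lambda_{\bar b}$ for the empirical measure of a tuple $\bar b$.

Split the sample into three parts. From the first, Lemma \ref{lem: improper} and Fact \ref{fac: comp} give $h\subseteq V$ with $\E\,\mu(h\triangle f)\leq\varepsilon$. Let $\bar b\in V_2^r$ be the second coordinates of the second part, and $\bar a\in V_1^\ell$ the first coordinates of the third. For $x\in V_1$, a tuple $p$ in $\mathcal{M}$ and a function $v$, let $S(x,p,v)$ be the set of $y\in V_2$ at which the truth value of $\theta(\pi(x,y),p,v(y))$ differs from $h(x,y)$. For $\bar c\in V_2^r$ put
\begin{gather*}
\sigma(x,v,\bar c):=\max_p\big|\lambda_{\bar c}(S(x,p,v))-\lambda_{\bar b}(S(x,p,v))\big|,\\
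\sigma(x,v):=\E_{\bar c\sim\mu_2^{\otimes r}}\,\sigma(x,v,\bar c).
\end{gather*}
These quantities do not involve $\mu_1$. Among the $f'\in\F$ agreeing with $f$ on the columns indexed by $\bar b$, the learner returns one that minimizes $\int\sigma(x,v_{f'})\,d\lambda_{\bar a}(x)$ to within $\varepsilon$.

We have $\mu_2(S(x,p,v))\leq\lambda_{\bar b}(S(x,p,v))+\sigma(x,v)$. Taking $p=u_{f'}(x)$ and $v=v_{f'}$, and integrating over $x$, gives
\begin{align*}
\mu(f'\triangle h)&\leq(\mu_1\otimes\lambda_{\bar b})(f\triangle h)+\int\sigma(x,v_{f'})\,d\mu_1\\
&\leq(\mu_1\otimes\lambda_{\bar b})(f\triangle h)+\int\sigma(x,v_f)\,d\mu_1+2\tau+\varepsilon,
\end{align*}
where $\tau:=\sup_v\big|\int\sigma(x,v)\,d(\lambda_{\bar a}-\mu_1)\big|$. The first term has expectation at most $\varepsilon$. For fixed $h$ and $x$, the sets $S(x,p,v_f)$ form a class of VC dimension bounded in terms of $\theta$. So the second term also has expectation at most $\varepsilon$ if $r$ is large.

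To bound $\tau$, fix $h,\bar b,\bar c$. The function $\sigma(\cdot,v,\bar c)$ is the average over $j\in[r]$ of the indicators of the sets $\{x:\sigma(x,v,\bar c)\geq j/r\}$. Divide $V_1$ into $2^{2r}$ parts according to the values $(h(x,b_i),h(x,c_i))_{i\in[r]}$. On each part, the $j$th set is defined by a single formula in the tuple $(\pi(x,b_i),\pi(x,c_i))_{i}$, with parameters $(v(b_i),v(c_i))_{i}$. Since $\mathcal{M}$ is NIP, as $v$ varies these sets have VC dimension bounded in terms of $\theta$ and $r$. Moving the supremum over $v$ inside the averages over $j$ and $\bar c$, we get $\E\,\tau\leq\varepsilon$ for large $\ell$. Thus $\E\,\mu(f'\triangle h)\leq5\varepsilon$, and $\E\,\mu(f'\triangle f)\leq6\varepsilon$.
\end{proof}

\section{Independence of proper PAC$_k$ learnability from ZFC}\label{sec: ZFC}

Here $V_i=\R$ and the $\mu_i$ range over all Borel probability measures. As in Definition \ref{def: PAC}, a learner is an arbitrary function. For the learner constructed below, the set of samples on which it errs is finite for every target, so its probability is well defined. The lower bound uses only finitely supported measures.

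\begin{fac}\cite{Kur}\label{fac: Kur}
Let $n\geq1$. A set $X$ has cardinality at least $\aleph_n$ if and only if for every map $\Phi$ from $n$-subsets of $X$ to finite subsets of $X$ there is an $(n+1)$-set $Y\subseteq X$ which is \emph{free}, i.e.\ $y\notin\Phi(Y\setminus\{y\})$ for all $y\in Y$.
\end{fac}

\begin{theorem}\label{thm: ZFC}
For $k\geq2$, the class $\F=\{A^k:A\subseteq\R\text{ cofinite}\}$ has $\VC_k$ dimension $1$, and it is properly $\PAC_k$-learnable if and only if $2^{\aleph_0}<\aleph_\omega$. Hence, if ZFC is consistent, it neither proves nor refutes that $\F$ is properly $\PAC_k$-learnable.
\end{theorem}
\begin{proof}
All traces of $\F$ on a box are boxes, so $\VC_k(\F)=1$.

Suppose that $2^{\aleph_0}\geq\aleph_\omega$, and let $H$ be a proper learner. Given $m$, put $n:=2km$. For an $n$-set $Y'\subseteq\R$, let $\Phi(Y')$ be the union of the sets $\R\setminus B$ over all outputs $B^k$ of $H$ on samples of size $m$ with all coordinates in $Y'$ and all slices empty. This is a finite set. Take a free $(n+1)$-set $Y$, the target $(\R\setminus Y)^k$, and each $\mu_i$ uniform on $Y$. For any sample, the output $B^k$ has $y\in B$ for every $y\in Y$ not occurring in the sample. So the error is always at least $2^{-k}$.

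Suppose that $2^{\aleph_0}<\aleph_n$, and let $\Phi$ have no free $(n+1)$-set. For finite $Y\subseteq\R$, let $Y^+$ be the union of $Y$ and all $\Phi(Y')$ for $n$-sets $Y'\subseteq Y$. Given $m$, let $\Psi$ be the $(m+1)$-fold iterate of this monotone operation. Any finite $Y$ with $|Y|>n$ has an element $y\in(Y\setminus\{y\})^+$. Deleting such elements one at a time, every $Y$ with $|Y|\leq m+1$ has a subset $Y_0$ with $|Y_0|\leq n$ and $Y\subseteq\Psi(Y_0)$. So for any $y_0,\ldots,y_m$, at most $n$ indices $j$ satisfy $y_j\notin\Psi(\{y_l:l\neq j\})$. By symmetry, for every finitely supported $\nu$,
\begin{equation}\label{eq: loo}
\E_{y_1,\ldots,y_m\sim\nu}\ \nu\big(\R\setminus\Psi(\{y_1,\ldots,y_m\})\big)\leq\frac{n}{m+1}.
\end{equation}

Let $A^k$ be the target. If some sampled slice is non-empty, then it equals $A^{k-1}$ and the learner returns $A^k$. Otherwise it returns $B^k$, where $B$ is the complement of $\Psi(\{y_1,\ldots,y_m\})$ and the $y_j$ are the first coordinates of the sample points. It can only err when all coordinates of the sample lie in the finite set $\R\setminus A$. Let $0<\varepsilon<1$. If $\mu_1(A)>\varepsilon/2$, this has probability at most $(1-\varepsilon/2)^m$. If $\mu_1(A)\leq\varepsilon/2$, let $\nu$ be $\mu_1$ conditioned on $\R\setminus A$. The error is at most $\mu_1(A\cup B)\leq\varepsilon/2+\nu(B)$. Conditionally on $y_1,\ldots,y_m\notin A$, it exceeds $\varepsilon$ with probability at most $2n/(\varepsilon(m+1))$, by \eqref{eq: loo} and Markov's inequality. So this is a proper $\PAC_k$ learner.

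Finally, both $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}=\aleph_{\omega+1}$ are consistent relative to ZFC, by the theorems of G\"odel and Cohen.
\end{proof}

\end{document}
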